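\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Mn}{\mathcal M_n}

\title{Prediction out-of-sample with many shrinkage blocks:\\ optimal error bounds with and without normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the conditional out-of-sample prediction error of block shrinkage estimators in regression with $n$ observations and $p<n$ random regressors. For two blocks and Gaussian data, Leeb and Senitschnig (2018) proved exponential bounds that deteriorate when the first block is small and the signal is strong. We show that their estimator admits no exponential bound free of these two quantities, and that a modified estimator does. Our bound holds for any number of blocks, simultaneously for all shrinkage factors. With probability $1-Ce^{-t}$, the relative error is of order $\sqrt{(K^*+t)/(n-p)}$, where $K^*$ is an explicit effective number of blocks. This order is minimax optimal for every block structure. If $p/n$ stays away from one, normality can be replaced by a logarithmic Sobolev inequality and a bound on marginal densities. We derive consequences for model selection and for prediction intervals.
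\end{abstract}

\noindent{\bf Keywords:} block James--Stein estimator, generalized cross-validation, minimax rate, random design\\
{\bf AMS subject classifications:} 62J07, 62M20, 62C20

\section{Introduction}

We ask how accurately a training sample can reveal the future performance of a shrinkage predictor fitted to that same sample. The regressors are random, their covariance matrix is unknown, and no sparsity is assumed. Performance is conditional on the training data. We seek exponential finite-sample bounds, because these allow very many models to be compared at once.

Leeb (2008, 2009) obtained such bounds for least squares, and Huber (2013) for shrinkage without blocks. Leeb and Senitschnig (2018, Theorem 1) treat a James--Stein estimator with two blocks, the first of size $k_1$, under normality. They bound the probability that the log-ratio of estimated to true prediction error exceeds $\eps$ in absolute value by
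\begin{equation}\label{old}
31p\exp\left(-n\Big(1-\frac pn\Big)^5\frac{\eps^2}{(1+\eps)^2}
\max\left\{\frac{(k_1/n)^2}{14397},\frac{1}{28279(1+\mu(m))^2}\right\}\right),
\end{equation}
where $\mu(m)$ is the signal-to-noise ratio. They also anticipate that normality can be dispensed with.

We obtain an exponent of order $(n-p)\eps^2/(1+\eps)^2$, with no dependence on $k_1$ or $\mu(m)$ and no prefactor $p$. This requires changing the estimator of the prediction error. The new bound covers arbitrarily many blocks and all data-dependent shrinkage factors, is matched by lower bounds, and extends to a non-Gaussian class with nonlinear and heteroscedastic responses. On that class we also prove a bound for the original estimator.

Our estimator builds on the corrected generalized cross-validation of Bellec et al.\ (2023), who estimate cross terms in an ensemble's risk by rescaled inner products of residuals. Their finite-sample theory concerns Gaussian designs and strongly convex penalties. Block shrinkage is a linear combination of nested least-squares fits; see Peng (2023). Chen, Jiang and Zhang (2026) find the limiting out-of-sample risk of such combinations for given nonnegative weights, and Ando and Komaki (2023) give related limits. In our problem the weights have both signs. Large terms can cancel, so approximating each cross term does not control the relative error. Without normality, Steinberger and Leeb (2023) study leave-one-out prediction intervals, including those for the unblocked James--Stein estimator, and Stark and D\"ornemann (2026) prove an $O_{\P}(n^{-1/2})$ rate for generalized cross-validation of ridge regression. Choosing shrinkage factors by minimizing an estimated risk follows Beran and D\"umbgen (1998), who work with fixed design.

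Section~\ref{framework} defines the estimators and states the main results. Sections~\ref{selection} and~\ref{inference} apply them to model selection and prediction intervals, and Section~\ref{conclusion} concludes. All proofs are in the appendices.

\section{Framework}\label{framework}

Let $y=\sum_{i\ge1}x_i\beta_i+u$, with convergence in $L^2$. All variables are centered, $u$ has positive variance and is uncorrelated with $x$, and each finite set of regressors has a nonsingular covariance matrix. The sample $(Y,X)$ consists of $n$ independent copies of $(y,x)$.

A candidate model $m$ is a vector $x(m)$ of $p=|m|<n$ regressors, split into $K$ consecutive blocks of sizes $k_1,\dots,k_K\ge1$. Put
\[
p_j=k_1+\dots+k_j,\qquad n_j=n-p_j,\qquad N=n-p,\qquad K^*=\sum_{j=1}^K\frac N{n_j},
\]
with $p_0=0$. We call $K^*\in[1,K]$ the effective number of blocks. Let $\sigma^2(m)$ be the residual variance of the best linear predictor of $y$ from $x(m)$, and let $\mu(m)=\operatorname{Var}(y)/\sigma^2(m)-1$.

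Let $\hat\beta_j$ be the least-squares estimator based on the first $j$ blocks, padded with zeros, and let $\RSS_j$ be its residual sum of squares; here $\hat\beta_0=0$. Write $\hat\sigma_j^2=\RSS_j/n_j$, $Z_j=\RSS_{j-1}-\RSS_j$ for $1\le j\le K$, and $Z_{K+1}=\RSS_K$. For $a\in\R^K$, the block shrinkage estimator and its conditional mean-squared prediction error are
\[
\hat\beta(a)=\sum_{j=1}^K(1-a_j)(\hat\beta_j-\hat\beta_{j-1}),\qquad
\rho^2(m,a)=\E\big[(y^{(0)}-x^{(0)\prime}\hat\beta(a))^2\,\big|\,Y,X\big],
\]
where $(y^{(0)},x^{(0)})$ is a new observation. The James--Stein factors with tuning constants $\gamma_j\ge0$ are
\[
a_j^{JS}=\min\{1,\gamma_jk_j\hat\sigma_K^2/Z_j\}.
\]
For $K=2$, $\hat\beta(a^{JS})$ is the estimator of Leeb and Senitschnig (2018).

To estimate $\rho^2(m,a)$, we count the degrees of freedom of a block only if its sequential $F$-statistic is at least $1/4$:
\[
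D_j=k_j\,\mathbf 1\{Z_j\ge k_j\hat\sigma_j^2/4\}\quad(j\le K),\qquad D_{K+1}=N.
\]
Set $a_{K+1}=1$ and define, recursively in $j$,
\begin{equation}\label{est}
b_j=a_j-\sum_{l=1}^{j-1}\frac{D_l}{n_{l-1}}\,b_l,\qquad
\hat\rho^2(m,a)=\sum_{j=1}^{K+1}\frac{n}{n_{j-1}^2}\,b_j^2Z_j .
\end{equation}
At $a=0$ this is generalized cross-validation. Our measure of accuracy is
\[
\Delta(m)=\sup_{a\in\R^K}\left|\log\frac{\hat\rho^2(m,a)}{\rho^2(m,a)}\right|.
\]

Let $v$ be the vector $(x(m)',y)'$, linearly transformed to have identity covariance. We work under either of the following assumptions.
\begin{itemize}
\item[(G)] The variables $(y,x)$ are jointly Gaussian.
\item[(L)] For constants $\delta\in(0,1)$ and $L\ge1$, we have $p\le(1-\delta)n$; the vector $v$ has a Lebesgue density; $g'v$ has a density bounded by $L$ for each unit vector $g$; and $\operatorname{Ent}f^2(v)\le2L^2\,\E\|\nabla f(v)\|^2$ for all bounded locally Lipschitz $f$.
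\end{itemize}
Here $\operatorname{Ent}\xi=\E\xi\log\xi-\E\xi\log\E\xi$. The distributional part of (L) holds if $v$ has density $e^{-U}$ with $\nabla^2U\ge L^{-2}I$. It also holds, with a universal $L$, if $x(m)$ and $y$ are linear combinations of finitely many independent uniform variables. It requires neither a linear conditional mean nor a constant conditional variance. Throughout, $\be=\eps/(1+\eps)$.

\begin{theorem}\label{main}
Assume (G) or (L). For every candidate model $m$ and every $\eps>0$,
\begin{equation}\label{bound}
\P\big(\Delta(m)\ge\eps\big)\le C\exp\big(K^*-c\,(n-p)\,\be^2\big).
\end{equation}
The positive constants $c,C$ are universal under (G), and depend only on $L$ and $\delta$ under (L).
\end{theorem}

Since the supremum over $a$ is inside the probability, the bound applies to $a^{JS}$ and to any other data-driven choice. With two blocks and Gaussian data it tends to zero as soon as $n-p\to\infty$. By comparison, \eqref{old} requires $n-p$ to grow faster than $n^{4/5}$. The next result shows that both terms in our exponent have the right order.

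\begin{theorem}\label{lower}
Fix $n$, a model $m$ with any block structure, and the tuning constants. Let $\sup_{\P}$ range over all processes satisfying (G).
\begin{itemize}
\item[(i)] For every positive statistic $\tilde\rho^2$ and every $\eps>0$,
\[
\sup_{\P}\P\left(\left|\log\frac{\tilde\rho^2}{\rho^2(m,a^{JS})}\right|\ge\eps\right)\ge\frac14e^{-(n-p)\eps^2/2}.
\]
\item[(ii)] There is a universal $c>0$ such that, for every family $\tilde\rho^2(a)$ of positive statistics that is continuous in $a$,
\[
\sup_{\P}\P\left(\sup_{a\in\R^K}\left|\log\frac{\tilde\rho^2(a)}{\rho^2(m,a)}\right|\ge c\min\Big\{1,\sqrt{K^*/(n-p)}\Big\}\right)\ge c.
\]
\end{itemize}
\end{theorem}

Thus, for $t\ge C$ and $K^*+t\le c(n-p)$, the best uniform accuracy attainable with probability $1-e^{-t}$ is of exact order $\sqrt{(K^*+t)/(n-p)}$.

Finally, let $K=2$ and let $\check\rho^2(m,a)$ be the estimator of Leeb and Senitschnig (2018), written out in \eqref{orig} below. If it is not positive, we take the absolute log-ratio to be infinite.

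\begin{prop}\label{original}
\begin{itemize}
\item[(i)] Under (L), with constants depending only on $L$ and $\delta$,
\[
\P\left(\sup_{a\in[0,1]^2}\left|\log\frac{\check\rho^2(m,a)}{\rho^2(m,a)}\right|\ge\eps\right)
\le C\exp\left(-c\min\left\{n\be^2,\ k_1\vee\frac{n\be}{\sqrt{1+\mu(m)}}\right\}\right).
\]
\item[(ii)] Fix $k_1\ge3$, $\gamma_1>0$, $\gamma_2\ge0$ and $\eps>0$. There is a $c>0$ such that, for all large $n$ and $p\le n/2$, some Gaussian process satisfies
\[
\P\big(\check\rho^2(m,a^{JS})\ge e^\eps\rho^2(m,a^{JS})\big)\ge cn^{-k_1}.
\]
\end{itemize}
\end{prop}

For $p/n$ bounded away from one, part (i) gives both forms of \eqref{old}, up to constants, without normality and with better dependence on $k_1$ and $\mu(m)$. Part (ii) shows that Theorem~\ref{main} is false for $\check\rho^2$.

\section{Model selection}\label{selection}

Let $\Mn$ be a finite nonempty collection of models, in which the same regressors may appear with several orderings and partitions. Assume (G), or assume (L) with the same constants for all $m\in\Mn$. With the constants of Theorem~\ref{main}, put
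\[
\mathcal H_n=\log\sum_{m\in\Mn}e^{K^*(m)},\qquad N_n=\min_{m\in\Mn}(n-|m|),\qquad
\mathcal B_n(\eps)=Ce^{\mathcal H_n-cN_n\be^2}.
\]
Within each model, the estimated error can be minimized in closed form:
\begin{equation}\label{closed}
\min_a\hat\rho^2(m,a)=\frac n{\sum_{l=1}^{K+1}D_l^2/Z_l},
\qquad\text{attained at}\quad b_j=\frac{n_{j-1}D_j/Z_j}{\sum_{l=1}^{K+1}D_l^2/Z_l}.
\end{equation}
The corresponding $a$ is read off from \eqref{est}. Let $(\hat m,\hat a)$ minimize $\hat\rho^2$ over $m\in\Mn$ and $a\in\R^{K(m)}$, and let $\rho_*^2$ be the infimum of $\rho^2$ over the same set.

\begin{cor}\label{corsel}
Outside an event of probability at most $\mathcal B_n(\eps)$, we have $\max_{m\in\Mn}\Delta(m)<\eps$ and $\rho^2(\hat m,\hat a)\le e^{2\eps}\rho_*^2$. The same holds if $a$ is restricted to $a^{JS}$ in both minimizations.
\end{cor}

The selected predictor is therefore asymptotically as good as the best one whenever $\mathcal H_n=o(N_n)$. For instance, if $\Mn$ consists of all divisions of $p$ ordered regressors into at most $K$ consecutive blocks, then $\mathcal H_n\le K\log(e^2p/K)$. For $p\le(1-\delta)n$, any $o(n)$ block boundaries and shrinkage factors can thus be chosen from the data.

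\section{Statistical inference}\label{inference}

Under (G), the prediction error is conditionally $N(0,\rho^2(m,a))$. With $z_{1-\alpha/2}$ the standard normal quantile, let $\mathcal I$ be the interval with half-length $z_{1-\alpha/2}\,\hat\rho(\hat m,\hat a)$ around the selected prediction.

\begin{cor}\label{corpi}
Assume (G). Outside an event of probability at most $\mathcal B_n(\eps)$,
\[
\big|\P(y^{(0)}\in\mathcal I\mid Y,X)-(1-\alpha)\big|\le\frac\eps4
\qquad\text{and}\qquad
\left|\log\frac{\hat\rho(\hat m,\hat a)}{\rho_*}\right|\le\frac\eps2 .
\]
\end{cor}

The second inequality compares the length of $\mathcal I$ with that of the shortest exact interval available to an oracle that knows all the $\rho^2(m,a)$.

\section{Conclusion}\label{conclusion}

The worst-case difficulty of assessing block shrinkage predictors is governed by two known numbers, $n-p$ and $K^*$. The estimator \eqref{est} attains the optimal order at every signal strength and for all block sizes.

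Our constants are not computed, so the comparison with \eqref{old} concerns orders of magnitude. The term $K^*$ is shown to be necessary for uniformity over $a$, not for the single choice $a^{JS}$. Without normality we need $p/n$ bounded away from one, and we make no claim about prediction intervals.

\appendix

\section{Technical details for deriving $\hat\rho^2(m,a)$}\label{appA}

We suppress $m$. Constants $c,C$ may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\xi\|_q=(\E\|\xi\|^q)^{1/q}$.

Choose $v\in\R^d$, $d=p+1$, by applying Gram--Schmidt in $L^2$ to the regressors in their order and then to $y$. Its last coordinate forms block $K+1$, so $k_{K+1}=1$ and $p_{K+1}=d$. Then $y=v'\theta$ with $\theta_d=\sigma(m)$. For $f\in\R^d$, let $f_{[j]}$, $f_{>j}$ and $f_{\ge j}$ be its parts on the indicated blocks, padded with zeros when needed. Put $s_j=\|\theta_{>j}\|$. Let $W$ be the $n\times d$ matrix of sample copies of $v$. Almost surely $W$ has full rank and all $Z_j$ are positive.

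Let $Q_jf$ be the vector that agrees with $f$ on the blocks after $j$ and for which $WQ_jf$ is orthogonal to the first $p_j$ columns of $W$. Thus $Q_0=I$ and $Q_{K+1}=0$. With $u_j=Q_j\theta$, the residual vector of $\hat\beta_j$ is $Wu_j$, and its prediction error is $v^{(0)\prime}u_j$. Hence
\begin{equation}\label{ua}
\rho^2(a)=\|u(a)\|^2,\qquad u(a)=\sum_{j=1}^{K+1}a_j(u_{j-1}-u_j),\qquad
\|Wu(a)\|^2=\sum_{j=1}^{K+1}a_j^2Z_j .
\end{equation}
Put $\lambda_j=1-D_j/n_{j-1}$ and $w_j=a_{j+1}-a_j$, where $a_0=0$. By \eqref{est}, $b_1=w_0$ and $b_{j+1}-\lambda_jb_j=w_j$, so
\[
u(a)=\sum_{j=0}^Kw_ju_j=\sum_{j=1}^{K+1}b_j(u_{j-1}-\lambda_ju_j).
\]
Let $\Phi$ be the matrix with columns $\Phi_j=n_{j-1}(u_{j-1}-\lambda_ju_j)/\sqrt{nZ_j}$. For $r_j=b_j\sqrt{nZ_j}/n_{j-1}$ we have $\rho^2(a)=\|\Phi r\|^2$ and $\hat\rho^2(a)=\|r\|^2$. Therefore
\begin{equation}\label{gram}
\Delta\le2\|\Phi'\Phi-I\|\qquad\text{whenever }\|\Phi'\Phi-I\|\le1/2 .
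\end{equation}
We prove Theorem~\ref{main} by showing that the columns of $\Phi$ are nearly orthonormal.

Let $\rho_0^2(a)$ be \eqref{est} with $k_j$ in place of $D_j$ for all $j\le K$. In that case $b_j/n_{j-1}=\sum_{i<j}w_i/n_i$, and so
\begin{equation}\label{unthr}
\rho_0^2(a)=n\Big\|\sum_{j=0}^K\frac{w_j}{n_j}Wu_j\Big\|^2=\sum_{i,j=0}^Kw_iw_j\frac n{n_{i\wedge j}}\hat\sigma^2_{i\vee j}.
\end{equation}
These are the cross-term estimators of Bellec et al.\ (2023, equation (11)), applied to nested fits. For $K=2$, collecting terms in the definition of Leeb and Senitschnig (2018) gives, with $t_j=p_j/(n_j+1)$,
\begin{equation}\label{orig}
\begin{split}
\check\rho^2(a)&=a_1^2\hat\sigma_0^2+(a_2^2-a_1^2+w_1^2t_1)\hat\sigma_1^2+(1-a_2^2+2w_1w_2t_1+w_2^2t_2)\hat\sigma_2^2\\
&=\sum_{i,j=0}^2w_iw_j\frac{n+1}{n_{i\wedge j}+1}\hat\sigma^2_{i\vee j}.
\end{split}
\end{equation}

\section{Proof of Theorem \ref{main} under (G)}\label{appB}

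We use three standard facts. Let $V$ be a $k\times k$ Wishart matrix with identity scale and $\nu\ge k$ degrees of freedom.
\begin{itemize}
\item[(G1)] $\P(|\chi_k^2-k|>2\sqrt{kt}+2t)\le2e^{-t}$ (Laurent and Massart, 2000).
\item[(G2)] For a fixed unit vector $g$, $g'Vg\sim\chi^2_\nu$ and $1/(g'V^{-1}g)\sim\chi^2_{\nu-k+1}$ (Muirhead, 1982, Section 3.2).
\item[(G3)] $\P(\|V^{1/2}-\sqrt\nu I\|>\sqrt k+\sqrt{2t})\le2e^{-t}$ (Davidson and Szarek, 2001).
\end{itemize}

We also use Bartlett's decomposition in block form. Let $W_j^\perp$ be the $j$th block of columns of $W$, projected off the earlier columns. Put $V_j=W_j^{\perp\prime}W_j^\perp$ and $\Gamma_j=V_j^{-1/2}W_j^{\perp\prime}W_{>j}$. Successive conditioning and rotation invariance show that all these matrices are independent, that $V_j$ is Wishart with $n_{j-1}$ degrees of freedom, and that $\Gamma_j$ has independent standard normal entries. Let $\mathcal F_j$ be generated by $(V_l,\Gamma_l)$, $l>j$.

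For a vector $f$ on the blocks after $j$, set $E_jf=(-V_j^{-1/2}\Gamma_jf,\,f)$. Then
\[
u_j=E_1\cdots E_j\theta_{>j},\qquad Z_j=\|z_j\|^2,\qquad z_j=V_j^{1/2}\theta_{[j]}+\Gamma_j\theta_{>j}.
\]
Consequently $\Phi_j=T_1\cdots T_{j-1}\psi_j$, where
\[
T_j=\sqrt{n_j/n_{j-1}}\,E_j,\qquad\psi_j=\sqrt{n_{j-1}/Z_j}\,(\theta_{\ge j}-\lambda_jE_j\theta_{>j})\qquad(j\le K),
\]
and $\psi_{K+1}=\sqrt{N/V_{K+1}}$.

The variable $\hat\sigma_j^2\sim s_j^2\chi^2_{n_j}/n_j$ is $\mathcal F_j$-measurable. In the next two lemmas we replace it, in the definition of $D_j$, by the nearest point of $[s_j^2/2,2s_j^2]$. Since the $n_j$ are distinct integers, this changes $\Phi$ with probability at most $\sum_jCe^{-cn_j}\le Ce^{-cN}$.

\begin{lem}\label{step}
Let $j\le K$ and let $f$ be an $\mathcal F_j$-measurable unit vector. Put $B_j=|\|\psi_j\|^2-1|+|\psi_j'T_jf|$. For $1\le t\le cn_j$,
\[
\P\big(B_j>C\sqrt{t/n_j}\,\big|\,\mathcal F_j\big)\le Ce^{-t}.
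\]
\end{lem}

\begin{proof}
Condition on $\mathcal F_j$, rescale $\theta$ so that $s_j=1$, and drop the block index. Write $\nu=n_{j-1}$, $\eta=\sqrt{t/n_j}$, $\mu=\theta_{[j]}$, $\omega=\theta_{>j}$, $\xi=\Gamma\omega$ and $\zeta=\Gamma f$. Then $z=V^{1/2}\mu+\xi$ and $\psi=\sqrt\nu\,\varphi/\|z\|$, where
\[
\varphi=\big(\mu+\lambda V^{-1/2}\xi,\ (1-\lambda)\omega\big).
\]
Each estimate below holds outside an event of probability $Ce^{-t}$. Let $c_0\le1$ be a small universal constant.

\emph{Case 1: $t\le c_0k$.} Put $\tau^2=\|\mu\|^2+k/\nu$. By (G1), (G2) and the normal tail bound,
\[
\|z\|^2=\nu\tau^2+O\big(\eta\nu\|\mu\|^2+\sqrt{\nu t}\,\|\mu\|+\sqrt{kt}\big)\ge\nu\tau^2/2\ge k/2 .
\]
Thus $D=k$ and $\lambda=n_j/\nu$. Applying (G1) and (G2) to $\xi\pm\zeta\sim N(0,\|\omega\pm f\|^2I)$ and polarizing gives
\[
\lambda\xi'V^{-1}\zeta=(k/\nu)\,\omega'f+O\big((\sqrt{kt}+\eta k)/\nu\big).
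\]
Also $\mu'V^{-1/2}\zeta=O(\eta\|\mu\|)$. Hence
\[
\varphi'Ef=(k/\nu)\,\omega'f-\lambda\xi'V^{-1}\zeta-\mu'V^{-1/2}\zeta=O(\eta\tau).
\]
Next, with $g=(\lambda V^{-1/2}-V^{1/2}/\nu)\mu$,
\[
\|\varphi\|^2-\frac{\|z\|^2}\nu=\Big[\|\mu\|^2-\frac{\mu'V\mu}\nu\Big]
+\Big[\lambda^2\xi'V^{-1}\xi+\frac{k^2}{\nu^2}-\frac{\|\xi\|^2}\nu\Big]+2g'\xi .
\]
The first bracket is $O(\eta\tau^2)$. The second equals $k(k-\|\xi\|^2)/\nu^2+O(\eta k/\nu)=O(\eta\tau^2)$. Moreover $\|g\|=O(\|\mu\|\sqrt k/\nu)$. For $k\le\nu/100$ this follows from (G3). For larger $k$, (G2) shows that both terms of $g$ are $O(\|\mu\|/\sqrt\nu)$. As $g$ is independent of $\xi$, we get $g'\xi=O(\|\mu\|\sqrt{kt}/\nu)=O(\eta\tau^2)$. Together with $\|z\|^2\ge\nu\tau^2/2$, these estimates give $B_j=O(\eta)$.

\emph{Case 2: $t>c_0k$.} Now $\|V/\nu-I\|=O(\eta)$ and $\|\xi\|+\|\zeta\|=O(\sqrt t)$. So $Ef=(0,f)+O(\eta)$ and $\|E\omega\|\le2$. We have
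\[
\varphi=(V^{-1/2}z,0)+(D/\nu)E\omega .
\]
If $D\ne0$, then $\|z\|^2\ge k/8$. Thus $D\le\sqrt{8k}\,\|z\|$ in any event, and $\psi=(z/\|z\|,0)+O(\eta)$. Again $B_j=O(\eta)$.
\end{proof}

For the rest of this appendix set $n_{K+1}=N$. By (G1), $B_{K+1}=|\psi_{K+1}^2-1|$ obeys the same tail bound.

\begin{lem}\label{group}
Let $\mathcal J=\{i,\dots,J\}\subset\{1,\dots,K+1\}$. Let $U$ be an $\mathcal F_J$-measurable space of vectors on the blocks after $J$, with $U=\{0\}$ if $J=K+1$. Define a map on $\R^{\mathcal J}\oplus U$ by
\[
\mathcal L(r,f)=\sum_{j\in\mathcal J}r_j\Phi_j+T_1\cdots T_Jf .
\]
If $|\mathcal J|+\dim U\le q\le cn_J$, then $\|\mathcal L'\mathcal L-I\|\le C\sqrt{q/n_J}$ with probability at least $1-Ce^{-q}$.
\end{lem}

\begin{proof}
Condition on $\mathcal F_J$, put $\eta=\sqrt{q/n_J}$, and fix a unit vector $(r,f)$. Define $f_{J+1}=f$ and $f_j=T_jf_{j+1}+r_j\psi_j$, where $r_j=0$ for $j<i$. Then $f_1=\mathcal L(r,f)$, and $f_{j+1}$ is $\mathcal F_j$-measurable. Let $\hat f_{j+1}$ be its direction, or a fixed unit vector if it vanishes. Define $B_j$ using $\hat f_{j+1}$, and put $A_j=\|T_j\hat f_{j+1}\|^2$ and $A_{K+1}=1$.

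By (G2), the law of $n_j/(n_{j-1}A_j)$ given $\mathcal F_j$ is $\mathrm{Beta}((n_j+1)/2,k_j/2)$. The $A_j$ are therefore independent. By the product rule for beta variables, for $j\le K$,
\[
\pi_j:=A_1\cdots A_j\sim\frac{(\chi^2_{p_j}+\chi^2_{n_j+1})/n}{\chi^2_{n_j+1}/n_j},\qquad\pi_0=1 .
\]
By (G1) and a union bound, $\pi_j=1+O(\eta)$ for all $i-1\le j\le J$, except with probability $Ce^{-4q}$.

Lemma~\ref{step} implies $\E[\exp(cn_j\min\{B_j^2,1\})\mid\mathcal F_j]\le C$. Iterating this and using Markov's inequality gives $\sum_{j\in\mathcal J}n_j\min\{B_j^2,1\}\le Cq$, except with probability $e^{-4q}$. Since $\eta$ is small, this yields $\sum_{j\in\mathcal J}B_j^2\le C\eta^2$.

Expanding the recursion gives, for $l\in\mathcal J$,
\[
\pi_{l-1}\|f_l\|^2=\pi_J\|f\|^2+\sum_{j=l}^J\pi_{j-1}(r_j^2+\epsilon_j),\qquad
|\epsilon_j|\le B_j|r_j|(1+2\|f_{j+1}\|).
\]
Cauchy--Schwarz and downward induction show that $\|f_l\|\le2$ for $l\in\mathcal J$, and then that $\|f_1\|^2=\pi_{i-1}\|f_i\|^2=1+O(\eta)$. Finally, take a union bound over a $1/4$-net of the unit sphere with at most $9^q$ points. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on this net.
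\end{proof}

\begin{lem}\label{gaussgram}
If $t\ge1$ and $K^*+t\le cN$, then $\|\Phi'\Phi-I\|\le C\sqrt{(K^*+t)/N}$ with probability at least $1-Ce^{-t}$.
\end{lem}

\begin{proof}
For $s=0,1,\dots$ let $\mathcal J_s=\{1\le j\le K+1:2^s\le n_j/N<2^{s+1}\}$, and put
\[
q_s=|\mathcal J_0|+\dots+|\mathcal J_s|+t+s,\qquad\eta_s^2=q_s/(2^sN).
\]
Since $\sum_s2^{-s}|\mathcal J_s|\le2(K^*+1)$, we have $\sum_s\eta_s^2\le C(K^*+t)/N$. Apply Lemma~\ref{group} to each nonempty $\mathcal J_s$, with $q=q_s$ and with $U$ spanned by the vectors $T_{J+1}\cdots T_{l-1}\psi_l$, $l>J=\max\mathcal J_s$. The total failure probability, including that from modifying the $\hat\sigma_j^2$, is at most $Ce^{-t}$.

On the remaining event take any unit vector $r$. Let $R_s$ be the squared norm of the sum of $r_j\Phi_j$ over $\mathcal J_0\cup\dots\cup\mathcal J_s$, and let $R_{-1}=0$. For some $f\in U$ we have $R_s=\|\mathcal L(r_{\mathcal J_s},f)\|^2$ and $R_{s-1}=\|\mathcal L(0,f)\|^2\ge\|f\|^2/2$. Thus
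\[
\big|R_s-R_{s-1}-\|r_{\mathcal J_s}\|^2\big|\le C\eta_s\|r_{\mathcal J_s}\|\big(1+\sqrt{R_{s-1}}\big).
\]
Summing over $s$, Cauchy--Schwarz and induction give $R_s\le2$ for all $s$, and then $|\|\Phi r\|^2-1|\le C(\sum_s\eta_s^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} under (G)]
Take $t=cN\be^2-K^*$ with $c$ small. If $t<1$, then \eqref{bound} is trivial for $C\ge e$. Otherwise use Lemma~\ref{gaussgram} and \eqref{gram}.
\end{proof}

\section{Proof of Theorem \ref{main} under (L)}\label{appC}

Constants now depend on $L$ and $\delta$. We always take $2\le q\le cn$, so $n$ may be assumed large. All lemmas then also apply to a sample with one row removed, with $\delta/2$ in place of $\delta$.

The logarithmic Sobolev inequality tensorizes. By Aida and Stroock (1994), in the form given by Adamczak and Wolff (2015, Theorem 3.4), every integrable locally Lipschitz function $F$ of $W$ satisfies
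\begin{equation}\label{AS}
\|F-\E F\|_q\le C\sqrt q\,\|\nabla F\|_q\qquad\text{for all }q\ge2 .
\end{equation}
In particular $v$ is sub-Gaussian. Let $S=W'W/n$ and $\Lambda=\max\{\|S\|,\|S^{-1}\|\}\ge1$.

\begin{lem}\label{cond}
For $x\ge1$, $\P(\Lambda>x)\le(C/x)^{cn}$.
\end{lem}

\begin{proof}
For independent isotropic sub-Gaussian rows, $\P(\|W\|>R\sqrt n)\le e^{-cR^2n}$ when $R\ge C$ (Vershynin, 2018, Theorem 4.6.1). For a unit vector $g$, the density of $Wg$ is at most $L^n$, so $\P(\|Wg\|\le2\eta\sqrt n)\le(C\eta)^n$. A net of mesh $\eta/R$ gives
\[
\P(\|S^{-1}\|>\eta^{-2})\le(3R/\eta)^d(C\eta)^n+e^{-cR^2n}.
\]
For small $\eta$ take $R=\eta^{-\delta/4}$. As $d\le(1-\delta/2)n$, the right side is at most $(C\eta^{\delta/4})^n$.
\end{proof}

Write $A\preceq B$ if $A\le C\Lambda^CB$ pointwise. By Lemma~\ref{cond} and H\"older's inequality, this implies $\|A\|_q\le C\|B\|_{2q}$. Since $\|dS\|_F\preceq\|dW\|_F/\sqrt n$, a function $F$ of $S$ satisfies
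\begin{equation}\label{conc}
|dF|\preceq B\,\|dS\|_F\quad\Longrightarrow\quad\|F-\E F\|_q\le C\sqrt{q/n}\,\|B\|_{2q}.
\end{equation}
Our functions are locally Lipschitz only where $W$ has full rank, but they and their gradients grow at most like a fixed power of $\Lambda$. To justify \eqref{AS} for them, multiply by a Lipschitz cutoff of $\Lambda/R$ and let $R\to\infty$, using dominated convergence.

Let $G_j$ be the inverse of the leading $p_j\times p_j$ submatrix of $S$, padded with zeros, and let $H_j=G_j-G_{j-1}$. Then $Q_j=I-G_jS$. The maps $P_j=H_jS=Q_{j-1}-Q_j$ are mutually orthogonal projections for the inner product $f'Sg$. The range $\mathcal R_j$ of $P_j$ consists of the vectors $Q_{j-1}g_{[j]}$. If $f\in\mathcal R_j$, then $f=P_jf_{[j]}$ and $f'Sf=f_{[j]}'(Sf)_{[j]}$. Hence, for $f_j\in\mathcal R_j$ and arbitrary vectors $g_j$,
\begin{equation}\label{orth}
\Big\|\sum_jf_jg_j'\Big\|_F^2\preceq\sum_j\|f_j\|^2\|g_j\|^2,\qquad\|f_j\|\preceq\|(Sf_j)_{[j]}\|.
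\end{equation}
With $A=dS$, differentiation gives
\begin{equation}\label{diff}
dG_j=-G_jAG_j,\qquad dQ_j=-G_jAQ_j,\qquad d(SQ_j)=Q_j'AQ_j .
\end{equation}
From now on $v'$ is the first row of $W$, and a bar marks a quantity computed without that row. Let $h_j=v'G_jv/n$. Using $Q_j=Q_j\bar Q_j$ and $G_j(S-vv'/n)\bar Q_j=0$, we get
\begin{equation}\label{loo}
Q_j=\bar Q_j-G_jvv'\bar Q_j/n,\qquad v'Q_j=(1-h_j)v'\bar Q_j .
\end{equation}

\begin{lem}\label{lev}
For $0\le i<j\le K+1$, $\|h_j-h_i-(p_j-p_i)/n\|_8\le C\sqrt{p_j-p_i}/n$. For fixed $f,g$ supported on the blocks after $j$, where $0\le j\le K$,
\[
|\E f'SQ_jg-(n_j/n)f'g|\le C\|f\|\|g\|/\sqrt n .
\]
\end{lem}

\begin{proof}
Put $H=G_j-G_i$ and $\chi=(v'Hv)^{1/2}=\|WHv\|/\sqrt n$. By exchangeability, $\E\chi^2=\E\operatorname{tr}(HS)=p_j-p_i$. We have $dH=-HAG_j-G_iAH$, $\|Hv\|\preceq\chi$ and $\|v\|\preceq\sqrt n$. So $\|\nabla\chi^2\|\preceq\chi$, and hence $\|\nabla\chi\|\preceq1$ almost everywhere. By \eqref{AS}, $\|\chi-\sqrt{p_j-p_i}\|_{16}\le C$, which proves the first claim. The second follows from the first, because
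\[
\E f'SQ_jg=\E(1-h_j)(f'v)(v'\bar Q_jg),\qquad\E(f'v)(v'\bar Q_jg)=\E f'\bar Q_jg=f'g.\qedhere
\]
\end{proof}

We now let each block have its own response. An \emph{array} is a nonrandom list $\vt=(\vt_1,\dots,\vt_{K+1})$ with $\vt_j=\mu_j+\omega_j$, where $\mu_j$ is supported on block $j$ and $\omega_j$ on later blocks. Call it \emph{simple} if all $\omega_j=0$. With $\alpha_j=n/n_{j-1}$ and $\kappa_j=k_j/n_{j-1}$, define
\begin{gather*}
s_j=\|\omega_j\|,\quad\tau_j^2=\|\mu_j\|^2+\frac{k_j}ns_j^2,\quad|\vt|^2=\sum_j\tau_j^2,\quad|\vt|_q=|\vt|+\sqrt{q/n}\,\max_js_j,\\
e_j=P_j\vt_j,\quad u_j=Q_j\vt_j,\quad f_j=e_j+\kappa_ju_j,\quad f=\sum_jf_j,\quad M=|\vt|+\Big(\sum_j\|e_j\|^2\Big)^{1/2}.
\end{gather*}
For $\vt_j=\theta_{\ge j}$, the symbols $s_j,u_j$ have their earlier meaning. Note that $\|u_j\|\preceq s_j$ and $\sum_j\kappa_js_j\le C|\vt|$, so $\|f\|\preceq M$.

For $g\in\R^d$, let $sg$ be the simple array $(s_jg_{[j]})_j$. For a random vector $\zeta\in\R^d$ and a number $B$,
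\begin{equation}\label{lin}
\|g'\zeta\|_q\le B\sqrt{q/n}\,|sg|\ \text{ for all }g\quad\Longrightarrow\quad\|\zeta\|_q\le CB|\vt|_q .
\end{equation}
Indeed, for an independent standard normal $g$ we have $\|g'\zeta\|_q\ge c\sqrt q\,\|\zeta\|_q$, while Gaussian concentration gives $\||sg|\|_q\le C\sqrt n\,|\vt|_q$. Below we alternate this Gaussian linearization with \eqref{AS}, a device taken from Adamczak and Wolff (2015).

\begin{lem}\label{size}
(i) $\|M\|_q\le C|\vt|_q$. (ii) With $\bar f_j=\bar e_j+\kappa_j\bar u_j$,
\[
\|\alpha_jv'e_j-v'\bar f_j\|_2+\|f_j-\bar f_j\|_2\le C\tau_j/\sqrt n .
\]
\end{lem}

\begin{proof}
(i) Define $\zeta_{[j]}=(SP_j\omega_j)_{[j]}=(SQ_{j-1}\omega_j)_{[j]}$. By \eqref{orth}, $M\preceq|\vt|+\|\zeta\|$. Lemma~\ref{lev} gives $\|\E\zeta\|^2\le C\sum_js_j^2/n\le C|\vt|^2$. By \eqref{diff} and \eqref{orth},
\[
|d(g'\zeta)|=\Big|\sum_j(Q_{j-1}g_{[j]})'AQ_{j-1}\omega_j\Big|\preceq|sg|\,\|A\|_F .
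\]
Now apply \eqref{conc} and \eqref{lin} to $\zeta-\E\zeta$.

(ii) From \eqref{loo},
\begin{gather*}
v'e_j=(1-h_{j-1})v'\bar e_j+(h_j-h_{j-1})v'\bar u_j,\\
e_j-\bar e_j=(H_jv\,v'\bar u_j-G_{j-1}v\,v'\bar e_j)/n,\qquad u_j-\bar u_j=-G_jv\,v'\bar u_j/n .
\end{gather*}
Part (i), applied to $n-1$ rows and an array with one nonzero entry, gives $\|v'\bar e_j\|_4\le C\tau_j$. Also $\|v'\bar u_j\|_4\le Cs_j$. By the proof of Lemma~\ref{lev}, $\|H_jv\|_4\le C\sqrt{k_j}$ and $\|G_jv\|_4\le C\sqrt n$. The claim follows from H\"older's inequality, Lemma~\ref{lev}, and the identities $\alpha_j(1-p_{j-1}/n)=1$ and $\alpha_jk_j/n=\kappa_j$.
\end{proof}

For two arrays define the bilinear form
\[
F(\vt,\tilde\vt)=f'\tilde f-\sum_j\alpha_j^2e_j'S\tilde e_j .
\]

\begin{lem}\label{bil}
For $K+1\le q\le cn$, $\|F(\vt,\tilde\vt)\|_q\le C\sqrt{q/n}\,|\vt|_q|\tilde\vt|_q$.
\end{lem}

\begin{proof}
By orthogonality and exchangeability,
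\[
\E F(\vt,\vt)=\|f\|_2^2-\Big\|\sum_j\alpha_jv'e_j\Big\|_2^2 .
\]
By Lemma~\ref{size}, both norms are within $C\sum_j\tau_j/\sqrt n\le C\sqrt{q/n}\,|\vt|$ of $\|\bar f\|_2=\|v'\bar f\|_2$, and $\|f\|_2\le C|\vt|$. Polarization gives $|\E F(\vt,\tilde\vt)|\le C\sqrt{q/n}\,|\vt||\tilde\vt|$.

For the fluctuation, \eqref{diff} yields $du_j=-G_jAu_j$ and $de_j=H_jAu_j-G_{j-1}Ae_j$. Since $H_jS\tilde e_j=\tilde e_j$ and $G_{j-1}S\tilde e_j=0$,
\begin{equation}\label{dZ}
d(e_j'S\tilde e_j)=e_j'A\tilde e_j+\tilde e_j'Au_j+e_j'A\tilde u_j .
\end{equation}
Put $R_j=H_jf-\alpha_j^2e_j\in\mathcal R_j$. Then
\begin{align*}
dF={}&\sum_j\big(\tilde R_j'Au_j+R_j'A\tilde u_j\big)-\sum_j\alpha_j^2e_j'A\tilde e_j\\
&-\sum_j\big(\tilde f'G_{j-1}Ae_j+f'G_{j-1}A\tilde e_j\big)-\sum_j\kappa_j\big(\tilde f'G_jAu_j+f'G_jA\tilde u_j\big).
\end{align*}
Define $\zeta_{[j]}=s_j(S\tilde R_j)_{[j]}$ and $\tilde\zeta_{[j]}=\tilde s_j(SR_j)_{[j]}$. Use \eqref{orth} on the first three sums and the triangle inequality on the last to obtain
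\[
|dF|\preceq\big(\|\zeta\|+\|\tilde\zeta\|+M\tilde M\big)\|A\|_F .
\]
By \eqref{conc} and Lemma~\ref{size}(i), it remains to bound $\|\zeta\|_{2q}$ and $\|\tilde\zeta\|_{2q}$ by $C|\vt|_q|\tilde\vt|_q$.

The coordinates of these vectors are themselves values of $F$. Since $P_j'=SH_j$ and $P_j'S\tilde e_j=S\tilde e_j$,
\[
g'\zeta=F(sg,\tilde\vt),\qquad g'\tilde\zeta=F(\vt,\tilde sg).
\]
We use induction on the number of non-simple arguments, which is $0$, $1$ or $2$. If $\vt$ is simple, then $\zeta=0$. Otherwise $(sg,\tilde\vt)$ has fewer non-simple arguments than $(\vt,\tilde\vt)$. The induction hypothesis at order $2q$ and \eqref{lin} then give the required bound on $\zeta$. The same argument applies to $\tilde\zeta$.
\end{proof}

In the next statement, $s_j$ and $\tau_j$ refer to the array $(\theta_{\ge j})_j$. For a set $J$ of blocks, write $k_J=\sum_{j\in J}k_j$.

\begin{lem}\label{good}
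Let $K+1\le q\le cn$. With probability at least $1-Ce^{-q}$, we have $\Lambda\le C$ and $s_j^2/2\le\hat\sigma_j^2\le2s_j^2$ for all $j\le K$, and there is a set $J_0\ni K+1$ with $k_{J_0}\le Cq$ such that $D_j=k_j$ and $Z_j\ge cn\tau_j^2$ for all $j\notin J_0$.
\end{lem}

\begin{proof}
Lemma~\ref{cond} bounds $\Lambda$. Since $\RSS_j/n=\omega_j'SQ_j\omega_j$, Lemma~\ref{lev}, \eqref{diff} and \eqref{conc} give $\|\hat\sigma_j^2/s_j^2-1\|_{2q}\le C\sqrt{q/n}$. Markov's inequality and a union bound prove the claim about $\hat\sigma_j^2$.

Next,
\[
Z_j/n=\mu_j'SQ_{j-1}\mu_j+2\mu_j'SQ_{j-1}\omega_j+\omega_j'SP_j\omega_j .
\]
Lemma~\ref{lev} gives the means of the first two terms. The third has mean $\E(\omega_j'v)(v'P_j\omega_j)$. Apply Lemma~\ref{size}(ii) with $\mu_j=0$, for which $\omega_j'\bar f_j=\kappa_js_j^2$. This shows that the third mean is $(k_j+O(\sqrt{k_j}))s_j^2/n$. Absorbing the cross term gives
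\[
\E Z_j\ge cn\|\mu_j\|^2+(k_j-C\sqrt{k_j})s_j^2\ge cn\|\mu_j\|^2+\tfrac34k_js_j^2
\]
whenever $k_j$ exceeds a constant $k_0\ge1$. Let $J_0$ consist of the blocks with $k_j\le k_0$ or $Z_j<\frac23\E Z_j$. All other blocks satisfy $Z_j\ge cn\tau_j^2$ and $Z_j\ge k_js_j^2/2\ge k_j\hat\sigma_j^2/4$, as required.

The blocks with $k_j\le k_0$ have total size at most $k_0q$. Let $J$ be a fixed set of larger blocks. Consider the array with entries $(nk_j/\E Z_j)^{1/2}\theta_{\ge j}$ for $j\in J$ and zero otherwise. For this array, $|\vt|^2\le Ck_J$ and $\|u_j\|\preceq\sqrt n$, and
\[
\xi:=\sum_je_j'Se_j=\sum_{j\in J}k_jZ_j/\E Z_j
\]
has mean $k_J$. By \eqref{dZ} and \eqref{orth}, $|d\xi|\preceq(M^2+\sqrt nM)\|A\|_F$. Hence $\|\xi-k_J\|_q\le C\sqrt{q(k_J+q)}$. If $k_J\ge C_1q$ with $C_1$ large, it follows that $\P(J\subset J_0)\le\P(\xi<2k_J/3)\le e^{-2q}$. There are at most $2^K\le e^q$ such sets.
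\end{proof}

\begin{proof}[Proof of Theorem \ref{main} under (L)]
We first show, for $K+1\le q\le cn$, that
\begin{equation}\label{lsgram}
\P\big(\|\Phi'\Phi-I\|>C\sqrt{q/n}\big)\le Ce^{-q}.
\end{equation}
For a set $J$ of blocks, let $\mathcal V_J$ be the space of arrays with $\omega_j=0$ for $j\in J$ and with $\vt_j$ proportional to $\theta_{\ge j}$ for $j\notin J$. Fix a large constant $C_2$. If $k_J\le C_2q$, then $\dim\mathcal V_J\le(C_2+1)q$. Take a $1/4$-net of the unit ball of each such space in the norm $|\cdot|_q$. In total there are at most $e^{Cq}$ pairs of net points. The norm of a bilinear form is at most twice its maximum absolute value over these pairs. By Lemma~\ref{bil} and Markov's inequality, with probability at least $1-e^{-q}$,
\begin{equation}\label{unif}
|F(\vt,\vt)|\le C\sqrt{q/n}\,|\vt|_q^2\qquad\text{for all $\vt\in\mathcal V_J$ and all $J$ with $k_J\le C_2q$.}
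\end{equation}

Work on this event and on that of Lemma~\ref{good}, and let $s_j,\tau_j,u_j$ refer to $\theta$. Take any unit vector $r$ and put $b_j=n_{j-1}r_j/\sqrt{nZ_j}$. Then $\sum_jb_j^2Z_j\le n$, and so $\sum_{j\notin J_0}b_j^2\tau_j^2\le C$. The set
\[
J=J_0\cup\{j:b_j^2s_j^2>n/q\}
\]
satisfies $k_J\le k_{J_0}+q\sum_{j\notin J_0}b_j^2\tau_j^2\le C_2q$. Define $\vt\in\mathcal V_J$ by
\[
\vt_j=b_j\theta_{\ge j}\quad(j\notin J),\qquad\vt_j=b_j(u_{j-1}-u_j)_{[j]}\quad(j\in J).
\]
Since $\|u_{j-1}-u_j\|^2\le\Lambda Z_j/n$, we have $|\vt|_q\le C$. For every $j$, $P_j\vt_j=b_j(u_{j-1}-u_j)$. Thus $F(\vt,\vt)=\|f\|^2-1$, which is $O(\sqrt{q/n})$ by \eqref{unif}.

If $j\le K$ and $D_j\ne0$, then $Z_j\ge k_js_j^2/8$. Together with $u_{K+1}=0$, this gives $D_j\|u_j\|\le C\sqrt{k_jZ_j}$ for all $j$. As $D_j=k_j$ off $J$,
\[
\|\Phi r-f\|=\Big\|\sum_{j\in J}\frac{b_jD_j}{n_{j-1}}u_j\Big\|\le\frac Cn\sum_{j\in J}|b_j|\sqrt{k_jZ_j}\le C\sqrt{q/n}.
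\]
This proves \eqref{lsgram}.

Now take $q=cN\be^2/\delta$ with $c$ small. If $q\ge K+1$, use \eqref{lsgram} and \eqref{gram}. Otherwise $K^*\ge\delta K$ implies $K^*-cN\be^2\ge-1$, and \eqref{bound} is trivial.
\end{proof}

\section{Proof of Theorem \ref{lower}}

Take $x(m)\sim N(0,I_p)$ and $y=x(m)'\beta+u$ with independent $u\sim N(0,\sigma^2)$. Regressors outside $m$ are taken independent of these variables, with a fixed law, and are suppressed. The data are equivalent to $(X,\hat\beta_K,\xi)$, where $\xi\sim N(0,\sigma^2I_N)$ lists the coordinates of the residual in a basis determined by $X$. We have $\hat\beta_K=\beta+\sigma h$, where $h\mid X\sim N(0,(X'X)^{-1})$, and $\xi$ is independent of $(X,h)$. We bound suprema from below by averages over $\beta$, using an independent $g\sim N(0,I_p)$. All limits are as $M\to\infty$ with $n$ fixed.

\emph{Part (i).} Let $\beta=Mg$, and compare $\sigma=1$ with $\sigma=e^{\eps'}$, where $\eps'>\eps$. In either case the law of $(X,h,\hat\beta_K,\xi)$ is within $o(1)$ in total variation of that of $(X,h,Mg,\xi)$. The two laws of $\xi$ have Hellinger affinity $(\cosh\eps')^{-N/2}$. The overlap of two laws is at least half their squared affinity. So the two experiments can be coupled to have the same data and the same $h$ with probability at least $\frac12(\cosh\eps')^{-N}-o(1)$.

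We have $Z_j\to\infty$ in probability for $j\le K$, and hence
\[
\|X(\hat\beta(a^{JS})-\hat\beta_K)\|^2\le\sum_{j\le K}(\gamma_jk_j\hat\sigma_K^2)^2/Z_j\to0 .
\]
Thus $\rho^2(a^{JS})\to\sigma^2(1+\|h\|^2)$ in probability. On the coupling event, up to probability $o(1)$, the two values of $\log\rho^2(a^{JS})$ differ by more than $2\eps$. The statistic then errs by at least $\eps$ in one of the two experiments. Let $\eps'\downarrow\eps$ and use $\cosh\eps\le e^{\eps^2/2}$.

\emph{Part (ii).} If $K^*\le2$ or $N$ is below a universal constant, apply (i) with all $\gamma_j=0$ and $\eps=N^{-1/2}$. Merging two adjacent blocks restricts the supremum over $a$ and lowers $K^*$ by at most one. We may therefore assume that $N$ is large and $2<K^*\le c_1N$, with $c_1$ small.

Let $\iota_l$ be the $l$th unit vector, and take $\sigma=1$ and
\[
\beta=\sum_{j=0}^{K-1}M^{2(K-j)}\iota_{p_j+1}+Mg .
\]
Then $u_K=(-h,1)$, and $M^{-2(K-j)}u_j\to\tilde u_j:=Q_j\iota_{p_j+1}$ for $j<K$. These limits depend only on $X$ and have last coordinate zero. Let $\Pi$ be the orthogonal projection on their span, and put $\varrho=\|\Pi u_K\|/\|u_K\|<1$.

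The reflection $(g,h)\mapsto(g+2h/M,-h)$ leaves the data unchanged and changes the joint law by $o(1)$ in total variation. For $f=\sum_{j<K}r_j\tilde u_j$, choose $a$ so that $w_j=M^{-2(K-j)}r_j$ for $j<K$. Then $u(a)$ tends to $f+(-h,1)$ before reflection and to $f+(h,1)$ after it. Take $f$ of length $\|u_K\|$ in the direction of $\Pi u_K$. The ratio of the two prediction errors tends to $(1+\varrho)/(1-\varrho)\ge e^{2\varrho}$. Hence, for every $\eps>0$, the worst-case probability of a uniform error of at least $\eps$ is no smaller than $\P(\varrho>\eps)/2$.

It remains to bound $\varrho$ from below. The matrix $\Phi$ converges to the matrix $\Psi$ with columns
\[
\Psi_j=\frac{n_j\tilde u_j}{\sqrt n\,\|W\tilde u_j\|},\qquad0\le j\le K,\qquad\tilde u_K=u_K .
\]
Lemma~\ref{gaussgram} holds for every $\beta$, so $\|\Psi'\Psi\|\le2$ with probability at least $0.9$. On this event,
\begin{equation}\label{cos}
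\varrho^2\ge\tfrac14\sum_{j<K}(\Psi_j'\Psi_K)^2 .
\end{equation}

Fix $j<K$ and put $l=p_j+1$. Write $u_K=-h_l\tilde u_j+Q_j\omega$, where $\omega$ is the part of $u_K$ after coordinate $l$. Use the decomposition of Appendix~\ref{appB} with blocks of size one. Reversing the sign of $\Gamma_l$ preserves its law and reverses $h_l$. It fixes $\tilde u_j$, $Q_j\omega$, $\|W\tilde u_j\|$ and $\|Wu_K\|$. For at least one of the two signs, $|\tilde u_j'u_K|\ge|h_l|\,\|\tilde u_j\|^2$. By (G2),
\[
\|W\tilde u_j\|^2\sim\chi^2_{n_j},\quad\|Wu_K\|^2\sim\chi^2_N,\quad h_l^2\sim\frac{\chi^2_1}{\chi^2_{N+1}},\quad\|\tilde u_j\|^2\sim1+\frac{\chi^2_{p_j}}{\chi^2_{n_j+1}} .
\]
With probability at least $0.8$, these are respectively at most $Cn_j$, at most $CN$, at least $c/N$ and at least $cn/n_j$. This event is invariant under the sign change. Therefore $(\Psi_j'\Psi_K)^2\ge c/n_j$ with probability at least $0.4$.

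Average the indicators of these last events with weights proportional to $1/n_j$. The average lies in $[0,1]$ and has mean at least $0.4$, so it is at least $0.2$ with probability at least $1/4$. Since $\sum_{j<K}1/n_j\ge K^*/(2N)$, \eqref{cos} gives $\P(\varrho^2\ge cK^*/N)\ge0.15$. \qed

\section{Proof of Proposition \ref{original}}

\emph{Part (i).} For $3\le q\le cn$, work on the event on which Lemma~\ref{good} applies and $\|\Phi'\Phi-I\|\le C\sqrt{q/n}$. Let $a\in[0,1]^2$ and $\eta=(k_1-D_1)\sqrt{1+\mu(m)}/n$. By \eqref{ua}, each of $a_1^2Z_1/n$, $a_2^2\hat\sigma_1^2$ and $\hat\sigma_2^2$ is at most $C\rho^2$. Since $\rho^2\ge\sigma^2(m)$, also $\hat\sigma_1^2\le2(1+\mu(m))\rho^2$. Comparing \eqref{unthr} with \eqref{orig} gives
\[
|\check\rho^2-\rho_0^2|\le C\big(k_1(a_1^2+a_2^2)\hat\sigma_1^2/n^2+\hat\sigma_2^2/n\big)\le C(1/n+\eta^2)\rho^2,
\]
where we used $k_1\hat\sigma_1^2\le4Z_1$ if $D_1=k_1$.

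Replacing $D_j$ by $k_j$ leaves $b_1$ fixed. It changes $b_2$ by at most $(k_1-D_1)/n$, and $b_3$ by at most that amount plus $(k_2-D_2)/n_1$. As $k_j-D_j\le Cq$, the triangle inequality gives $|\hat\rho-\rho_0|\le C(\eta+q/n)\rho$. Hence $|\log(\check\rho^2/\rho^2)|\le C(\sqrt{q/n}+\eta)$ whenever the right side is small.

Now $\eta=0$ if $k_1>Cq$, and always $\eta\le Cq\sqrt{1+\mu(m)}/n$. Take $q$ to be a small multiple of the minimum in the statement. If this $q$ is below $3$, the bound is trivial.

\emph{Part (ii).} Take $\theta_{[1]}=0$, $\theta_d=1$ and $\|\theta\|^2=Mn^2$ for a constant $M\ge1$. Then $Z_1\sim Mn^2\chi^2_{k_1}$, so $Z_1\le\gamma_1k_1/2$ with probability at least $cn^{-k_1}$. Outside an event of exponentially small probability, $\hat\sigma_2^2\in[1/2,2]$, $\hat\sigma_1^2\ge Mn^2/2$ and $\|(W'W/n)^{-1}\|\le C$.

On the intersection, the James--Stein factors satisfy $a_1=1$ and $a_2=O(n^{-2})$, the latter because $Z_2\ge cn^3$. Since $a_j^2Z_j\le\gamma_jk_j\hat\sigma_2^2$, \eqref{ua} gives $\rho^2\le C_3$, with $C_3$ independent of $M$. In \eqref{orig}, the coefficient of $\hat\sigma_2^2$ is positive for large $n$, and $\hat\sigma_0^2\ge(n_1/n)\hat\sigma_1^2$. Therefore
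\[
\check\rho^2\ge\Big(t_1-\frac{k_1}n-2a_2t_1\Big)\hat\sigma_1^2=\Big(\frac{k_1(k_1-1)}{n(n_1+1)}-O(n^{-3})\Big)\hat\sigma_1^2\ge M .
\]
Choose $M\ge C_3e^\eps$. \qed

\section{Technical details for Sections \ref{selection} and \ref{inference}}

\begin{proof}[Proof of \eqref{closed}]
By \eqref{est}, the map $a\mapsto b$ is a bijection onto the hyperplane $\sum_{j\le K+1}b_jD_j/n_{j-1}=1$. Cauchy--Schwarz gives $1\le\hat\rho^2(a)\sum_jD_j^2/(nZ_j)$, with equality at the stated $b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corsel}]
Sum \eqref{bound} over $\Mn$. Off the exceptional event, every admissible pair $(m,a)$ satisfies
\[
\rho^2(\hat m,\hat a)\le e^\eps\hat\rho^2(\hat m,\hat a)\le e^\eps\hat\rho^2(m,a)\le e^{2\eps}\rho^2(m,a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{corpi}]
The last display gives the length bound. The conditional coverage is $\P(|N(0,1)|\le z_{1-\alpha/2}e^{s/2})$, evaluated at $s=\log(\hat\rho^2(\hat m,\hat a)/\rho^2(\hat m,\hat a))$. Its derivative in $s$ is at most $(2\pi e)^{-1/2}<1/4$, and $|s|<\eps$.
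\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 531--586. arXiv:1304.1826.
\item Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 75--86.
\item Ando, R. and Komaki, F. (2023). On high-dimensional asymptotic properties of model averaging estimators. arXiv:2308.09476.
\item Bellec, P. C., Du, J.-H., Koriyama, T., Patil, P. and Tan, K. (2023). Corrected generalized cross-validation for finite ensembles of penalized estimators. arXiv:2310.01374.
\item Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26, 1826--1856.
\item Chen, K., Jiang, D. and Zhang, X. (2026). Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.
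\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.
\item Huber, N. (2013). Ph.D. thesis, University of Vienna.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\item Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. \emph{Bernoulli} 14, 661--690.
\item Leeb, H. (2009). Conditional predictive inference post model selection. \emph{Ann. Statist.} 37, 2838--2876.
\item Leeb, H. and Senitschnig, N. S. (2018). Prediction out-of-sample using block shrinkage estimators: model selection and predictive inference. arXiv:1809.04275.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
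\item Peng, J. (2023). Model averaging: a shrinkage perspective. arXiv:2309.14596.
\item Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.
\item Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. \emph{Ann. Statist.} 51, 290--311.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
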